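\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Lyapunov Control Optimizers without the Angle Condition:\\ Limit Points, Local Stability and Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bensaid, Po\"ette and Turpault proved the convergence of two explicit Euler schemes, LCR and LCM, whose steps are chosen by backtracking on a Lyapunov function. Their theorem needs a pointwise angle condition, which already fails for Momentum. We prove convergence, with the same rates, when the angle condition holds only where an observable output is not small, under a LaSalle-type condition and, for LCM, a condition excluding jumps between equilibria. Their hypotheses imply ours, and the Lyapunov function need only be $\mathcal C^1$. The main tool is an observability inequality for Euler polygons which is uniform over all sequences of step sizes. It covers time-averaged angle conditions and partially damped inertial systems. We also obtain rates in the number of iterations for LCM and answer two of their open questions. All accumulation points of LCM cancel the Lyapunov derivative. Gradient descent with LCM is stable at a strict local minimum with {\L}ojasiewicz coefficient $\alpha>1/4$, and can be unstable when $\alpha=1/4$.
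\end{abstract}

\section{Introduction}

Most optimizers used to minimize a non-convex function $\R$ on $\Rb^N$ are discretizations of a dissipative equation $y'=F(y)$ on $\Rb^m$. \textbf{Gradient descent (GD)} corresponds to $F=-\nabla\R$ and dissipates $V=\R$. \textbf{Momentum} corresponds to
\[
F(v,\theta)=(-v-\nabla\R(\theta),\,v)
\]
and dissipates the energy $V=\R(\theta)+\|v\|^2/2$ at the rate $\|v\|^2$. Throughout the paper, $F$ is continuous, $V\in\mathcal C^1(\Rb^m,\Rb_+)$ and $\dot V:=\nabla V^TF\le0$. We write
\[
\E=\{F=0\}\subset\Z=\{\dot V=0\}.
\]

The dissipation can be used to select the step size \cite{KG,BPT}. Fix $\lambda\in\,]0,1[$, $f_1,f_2>1$ and $\eta_{init}>0$, and require
\begin{equation}\label{test}
y_{n+1}=y_n+\eta_nF(y_n),\qquad V(y_{n+1})-V(y_n)\le\lambda\eta_n\dot V(y_n).
\end{equation}
The step $\eta_n$ is found by dividing a trial step by $f_1$ until \eqref{test} holds. In \textbf{LCR} the trial step is always $\eta_{init}$. In \textbf{LCM} it is $\eta_{init}$ for $n=0$ and $f_2\eta_{n-1}$ afterwards, so the steps may be unbounded. We take a zero tolerance: the algorithms stop when $y_n\in\Z$. In that case convergence is not an issue, so we call \emph{run} an infinite sequence produced by LCR or LCM. Along a run, $F(y_n)\ne0$ and $V(y_n)$ is strictly decreasing. We set
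\[
\ell_n=\|y_{n+1}-y_n\|,\qquad t_n=\sum_{k<n}\eta_k,
\]
and denote by $\A$ the set of accumulation points.

The convergence theorem of Bensaid, Po\"ette and Turpault \cite[Theorem 7]{BPT} assumes that $V\in\mathcal C^2$, that $\nabla V=0$ implies $F=0$, and that near each $y^*\in\Z$
\begin{equation}\label{old}
\dot V\le-c\|\nabla V\|^\gamma\|F\|,\qquad
\|\nabla V\|\ge c_1(V-V(y^*))^{1-\alpha_1},\qquad \gamma(1-\alpha_1)<1,
\end{equation}
with $\gamma\ge0$ and $0<\alpha_1<1$. It concludes that bounded runs converge to a point $y^*\in\Z$. It also gives rates in terms of $t_n$ if, for some $\alpha_2\le1$,
\begin{equation}\label{lower}
\|F(y)\|\ge c_2(V(y)-V(y^*))^{1-\alpha_2}\quad\text{for $y$ near $y^*$ with $V(y)>V(y^*)$.}
\end{equation}

The first inequality in \eqref{old} is the \textbf{angle condition}. With the other hypotheses it forces $\Z=\E$, which excludes Momentum. The other abstract convergence theorems that we know \cite{AMA,ABS,AGKR} likewise ask a merit function to decrease at each iteration by an amount that controls the step or the gradient. In continuous time, the usual remedy is to deform the energy until the angle condition holds \cite{HJ,CHJ,BBJ}. But the backtracking tests $V$, and with large steps nothing forces a deformation of $V$ to decrease. For this particular optimizer, \cite{BPT2} proves convergence to a critical point for another scheme, which is semi-implicit, has capped steps and restricts $\lambda$.

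The \textbf{aim of this paper is to remove the pointwise angle condition while keeping the algorithms and the free choice of hyperparameters}. Section~\ref{s:limit} locates all accumulation points, which answers the first question in the conclusion of \cite{BPT}. Section~\ref{s:stab} answers the second one, on the stability of LCM. Section~\ref{s:cv} contains the main result, Theorem~\ref{main}, together with rates in the number of iterations and applications.

\section{The limit points}\label{s:limit}

For $V\in\mathcal C^2$ and bounded runs, \cite{BPT} shows by selection theory that $\A\subset\Z$ for LCR, and that $\A\cap\Z\ne\emptyset$ for LCM. For GD with LCR the inclusion is classical \cite{Ber}, and \cite{Tru} allows larger steps under a cap depending on the gradient. We obtain it in general by a summability argument, of the kind used for trust regions \cite[Chapter 4]{NW}.

LaSalle's principle also says that limit sets are invariant. Since the steps need not be small, we use the following variant of Nagumo's tangency condition.

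\begin{definition}
A compact set $M$ is \emph{chord-invariant} if, for every $y\in M$, the vector $F(y)$ lies in the closure of the cone $\{t(z-y):t\ge0,\ z\in M\}$.
\end{definition}

\begin{theorem}[Limit Set]\label{limit}
For every run of LCR or LCM, $\A\subset\Z$ and $V$ is constant on $\A$. If the run is bounded and does not converge, then $\A$ is chord-invariant.
\end{theorem}

\begin{proof}
Let $y^*\in\A$. Then $V(y_n)$ decreases to $V(y^*)$, so $V$ is constant on $\A$, and $\sum\eta_n|\dot V(y_n)|<\infty$ by \eqref{test}. Suppose that $\dot V(y^*)<0$. By continuity there are $r,a,K>0$ such that, for $y,z\in B(y^*,2r)$,
\[
\nabla V(z)^TF(y)\le\lambda\dot V(y),\qquad \dot V(y)\le-a,\qquad\|F(y)\|\le K.
\]
By the mean value theorem, every step $\eta\le r/K$ is accepted at every point of $B=B(y^*,r)$. Moreover $\sum_{y_n\in B}\eta_n<\infty$. Choose $p$ such that $\|y_p-y^*\|<r/2$ and $\sum_{n\ge p,\,y_n\in B}\eta_n<r/(2K)$. By induction, $y_n\in B$ for all $n\ge p$, and therefore $\eta_n\to0$. In both algorithms, however, the trial step is at least $\eta_{n-1}$. So $\eta_n\ge\min(\eta_{n-1},r/(Kf_1))$ for $n>p$, a contradiction.

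Now let the run be bounded and not convergent, and let $y^*\in\A$. We may assume $F(y^*)\ne0$. For small $r$, the run is outside $B(y^*,r)$ infinitely often, and $\omega(r):=\sup_{B(y^*,r)}\|F-F(y^*)\|<\|F(y^*)\|$. Take a subsequence $y_{p_k}\to y^*$ in this ball, and let $q_k>p_k$ be the next index at which the run is outside it. Summing the steps gives
\[
y_{q_k}-y_{p_k}=T_kw_k,\qquad T_k=t_{q_k}-t_{p_k},\qquad\|w_k-F(y^*)\|\le\omega(r).
\]
In particular $(T_k)$ is bounded. Along a subsequence we get $z-y^*=Tw$ with $z\in\A$, $\|z-y^*\|\ge r$ and $\|w-F(y^*)\|\le\omega(r)$. Hence $T>0$ and $w$ belongs to the cone generated by $\A-y^*$. Let $r\to0$.
\end{proof}

The next example shows that chords must be taken into account.

\begin{example}[A cycle created by the scheme]\label{cycle}
On $\Rb^2=\mathbb C$, let $g=g(z)=1/(1+(|z|^2-1)^2)$ and
\[
F(z)=(-1+ig)z,\qquad V(z)=|z|^4-\tfrac12\operatorname{Re}\big((1+i)z^4\big).
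\]
The function $V$ is positive definite, and solutions of the ODE satisfy $|z(t)|=e^{-t}|z(0)|$. We have
\[
\dot V=-4|z|^4+2\operatorname{Re}\big((1+g+i(1-g))z^4\big)\le-4|z|^4\Big(1-\sqrt{(1+g^2)/2}\Big),
\]
so $\Z=\{0,\pm1,\pm i\}$. A step $\eta=1$ maps $z$ to $igz$. If $z^4$ is real and larger than $1$, this step changes $V$ by $-(1-g^4)|z|^4/2$, while $\dot V=-2(1-g)|z|^4$. It is accepted when $1+g+g^2+g^3\ge4\lambda$. For $|z|>1$ close to $1$ this inequality holds, and $1<g|z|<|z|$. Thus LCR with $\eta_{init}=1$, started at a real number slightly larger than $1$, has $\A=\{\pm1,\pm i\}$.
\end{example}

\section{The local stability of LCM}\label{s:stab}

A point $y^*$ is \emph{stable} if the iterates remain in any prescribed neighborhood of $y^*$ when $y_0$ is close enough to $y^*$. Equilibria that are strict local minima of $V$ are stable for LCR \cite[Theorem 4]{BPT}. For LCM the answer depends on the flatness of the minimum. Recall that $\R$ has \emph{{\L}ojasiewicz coefficient} $\alpha$ at $\theta^*$ if $\|\nabla\R\|\ge c|\R-\R(\theta^*)|^{1-\alpha}$ near $\theta^*$.

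We will use twice the following standard fact. If $D\ge0$ has a $\Lambda$-Lipschitz gradient near a zero $y^*$ of $D$, then
\begin{equation}\label{gl}
\|\nabla D\|^2\le2\Lambda D\quad\text{near }y^*,
\end{equation}
as one sees by evaluating $D$ at $y-\nabla D(y)/\Lambda$.

\begin{theorem}[Stability Threshold]\label{stab}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $y^*$ be a strict local minimum of $V$ and $W=V-V(y^*)$. If $-\dot V\ge cW^a$ and $\|F\|\le KW^b$ near $y^*$, with $b>0$ and $0<a<1+b$, then $y^*$ is stable for LCM. In particular, if $\nabla\R$ is locally Lipschitz, GD with LCM is stable at each strict local minimum with coefficient $\alpha>1/4$.
\item For every choice of $\lambda,f_1,f_2,\eta_{init}$, there is a coercive quartic polynomial on $\Rb^2$ with a strict local minimum of coefficient $\alpha=1/4$ which is unstable for GD with LCM.
\end{enumerate}
\end{theorem}

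\begin{proof}[Proof of (i)]
Take $r>0$ so small that the hypotheses hold on $\bar B(y^*,2r)$, with $W>0$ there except at $y^*$. Take $w>0$ smaller than the minimum of $W$ on $\{r\le\|y-y^*\|\le2r\}$, and such that $\eta_{init}Kw^b\le r$ and $f_2Kw^{1+b-a}\le\lambda cr$. Let $\Omega=B(y^*,r)\cap\{W<w\}$. Since $W$ decreases, an accepted step of length at most $r$ from $\Omega$ ends in $\Omega$. If $y_0\in\Omega$, then $\ell_0\le r$. If $y_{n-1},y_n\in\Omega$, then \eqref{test} gives $\lambda c\,\eta_{n-1}W(y_{n-1})^a\le W(y_{n-1})$, so
\[
\ell_n\le f_2\eta_{n-1}KW(y_n)^b\le\frac{f_2K}{\lambda c}W(y_{n-1})^{1+b-a}\le r.
\]
The iterates thus stay in $\Omega$. For GD, take $a=2-2\alpha$ and, by \eqref{gl}, $b=1/2$.
\end{proof}

Part (ii) is proved in Appendix~\ref{a:unstable}. The step grows along a flat direction, and a small component in a stiff direction is amplified until it throws the iterate into another well.

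\section{Global convergence of LCR and LCM}\label{s:cv}

\subsection{The abstract result}

For Momentum, the angle condition fails where $\|v\|$ is much smaller than $\|F\|$. But there $v$ changes at a speed comparable to $\|F\|$, so this situation cannot last. We express this through a chain of approximate derivatives along $F$, as in nonlinear observability \cite{HK}.

\begin{definition}\label{obs}
A function $\rho\ge0$, defined on a neighborhood $\mathcal U$ of $y^*\in\E$, \emph{observes $F$ at $y^*$} if there are $K\ge1$, $J\ge0$ and $K$-Lipschitz maps $h_0,\dots,h_J$ from $\mathcal U$ to a Euclidean space such that:
\begin{enumerate}[label=(O\arabic*)]
\item $\|h_0\|\le K\rho$ and $K^{-1}\|F\|\le\rho+\sum_{j=0}^J\|h_j\|\le K\|F\|$ on $\mathcal U$;
\item for each $\delta>0$ there is a ball centered at $y^*$ such that
\[
\|h_j(z)-h_j(y)-\eta h_{j+1}(y)\|\le\delta\|z-y\|
\]
whenever $j<J$, $\eta>0$, and both $y$ and $z=y+\eta F(y)$ lie in this ball.
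\end{enumerate}
A unit vector is a \emph{blind direction} at $y^*$ if it is a limit of $F(z_k)/\|F(z_k)\|$, where $z_k\to y^*$ and $\rho(z_k)/\|F(z_k)\|\to0$.
\end{definition}

The function $\rho=\|F\|$ always observes $F$ (take $J=0$, $h_0=0$) and has no blind direction. As usual, a \emph{desingularizing function} is a continuous concave function $\phi$ on some interval $[0,s_0[$, with $\phi(0)=0$, which is $\mathcal C^1$ with $\phi'>0$ on $]0,s_0[$.

\begin{theorem}[Convergence Theorem]\label{main}
Let $F$ be continuous, $V\in\mathcal C^1(\Rb^m,\Rb_+)$ and $\dot V\le0$. Assume the following.
\begin{enumerate}[label=(H\arabic*)]
\item Every chord-invariant subset of $\Z$ on which $V$ is constant is contained in $\E$.
\item At each $y^*\in\E$, some function $\rho$ observes $F$, and for every $\eps>0$ there are a neighborhood $\mathcal U_\eps$ of $y^*$ and a desingularizing function $\phi_\eps$ such that
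\[
\phi_\eps'\big(V(y)-V(y^*)\big)\,\dot V(y)\le-\|F(y)\|
\]
for all $y\in\mathcal U_\eps$ with $V(y)>V(y^*)$ and $\rho(y)\ge\eps\|F(y)\|$.
\item (For LCM only.) If $d$ is a blind direction at $y^*\in\E$, then no point $y^*+sd$ with $s>0$ belongs to $\E\cap\{V=V(y^*)\}$.
\end{enumerate}
Then every bounded run of LCR or LCM has finite length and converges to a point $y^*\in\Z$. If $\sum\eta_n=\infty$, then $y^*\in\E$. If $y^*\in\E$, there are $\eps,C>0$ such that, for large $n$,
\begin{equation}\label{tail}
\|y_n-y^*\|\le L_n:=\sum_{k\ge n}\ell_k\le C\phi_\eps\big(V(y_n)-V(y^*)\big).
\end{equation}
If moreover \eqref{lower} holds and the $\phi_\eps$ are multiples of $s^\beta$, with $0<\beta\le1$, put $\kappa=(1-\alpha_2)/\beta$. Then:
\begin{itemize}
\item if $\kappa>1$, $L_n=O\big((1+t_n)^{-1/(\kappa-1)}\big)$ (\textbf{subexponential});
\item if $\kappa=1$, $L_n=O(e^{-ct_n})$ for some $c>0$ (\textbf{exponential});
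\item if $\kappa<1$, $(t_n)$ is bounded (\textbf{finite time}).
\end{itemize}
\end{theorem}

\begin{remark}\label{compare}
This contains \cite[Theorem 7]{BPT}, apart from the values of the constants. Under its hypotheses $\Z=\E$, which gives (H1). With $\rho=\|F\|$, (H3) is empty, and \eqref{old} gives (H2) with $\beta=1-\gamma(1-\alpha_1)$. The three regimes and the exponent are then those of \cite{BPT}.

Hypothesis (H1) cannot be replaced by LaSalle's condition that $\Z$ contain no non-constant arc of the ODE. Indeed, Example~\ref{cycle} satisfies that condition, and it satisfies (H2) and (H3) at its only equilibrium with $\rho=\|F\|$ and $\beta=1/4$.
\end{remark}

The {\L}ojasiewicz argument bounds the total length of the steps where $\rho\ge\eps\|F\|$. The difficulty is to bound the other steps, with no control on the $\eta_n$ or on their ratios.

\subsection{An observability inequality for arbitrary steps}

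We start with an inequality of Landau--Kolmogorov type. Interpolation inequalities on non-uniform meshes are studied in \cite{Zhou}. We need the following $L^1$ form, whose constants are \textbf{independent of the mesh}.

\begin{lemma}[Interpolation Lemma]\label{LK}
Let $\eta_p,\dots,\eta_{q-1}>0$, let $a_n,b_n$ be vectors for $p\le n\le q$, and put $e_n=a_{n+1}-a_n-\eta_nb_n$. For every $\tau>0$, with all sums over $p\le n<q$,
\[
\sum\eta_n\|b_n\|\le\frac2\tau\sum\eta_n\|a_n\|+5\tau\Big(\|b_p\|+\sum\|b_{n+1}-b_n\|\Big)+\sum\|e_n\|+\|a_q\|.
\]
\end{lemma}

\begin{proof}
Call \emph{duration} of a set of indices the sum of its $\eta_n$. Starting from $p$, cut $\{p,\dots,q-1\}$ into consecutive blocks $I_1,\dots,I_k$, closing each block as soon as its duration reaches $\tau$. A remainder of duration less than $\tau$ may be left. Since $\max\|b_n\|\le\|b_p\|+\sum\|b_{n+1}-b_n\|$, the case $k=0$ is clear.

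Let $l_i$ be the last index of $I_i$, and let $m_i\in I_i$ minimize $\|a_n\|$. Then
\[
\|a_{m_i}\|\le\frac1\tau\sum_{I_i}\eta_n\|a_n\|.
\]
Put $m_{k+1}=q$, $S_i=\{m_i,\dots,m_{i+1}-1\}$ and $w_i=\sum_{S_i}\|b_{n+1}-b_n\|$. The set $S_i$ contains $l_i$. The step $\eta_{l_i}$ may be very large, but $S_i\setminus\{l_i\}$ has duration less than $2\tau$. Hence $\sum_{S_i}\eta_n\|b_n-b_{l_i}\|\le2\tau w_i$. Using this twice,
\begin{align*}
\sum_{S_i}\eta_n\|b_n\|&\le\Big\|\sum_{S_i}\eta_nb_{l_i}\Big\|+2\tau w_i\le\Big\|\sum_{S_i}\eta_nb_n\Big\|+4\tau w_i\\
&\le\|a_{m_{i+1}}\|+\|a_{m_i}\|+\sum_{S_i}\|e_n\|+4\tau w_i.
\end{align*}
Sum over $i$. The indices before $m_1$ have duration less than $\tau$ and contribute at most $\tau\max\|b_n\|$.
\end{proof}

For a sequence $(y_n)$, write $G_\eps=\{n:\rho(y_n)\ge\eps\|F(y_n)\|\}$.

\begin{proposition}[Observability of Euler Polygons]\label{poly}
Let $\rho$ observe $F$ at $y^*$. There are $\eps,C>0$ and a ball $B$ centered at $y^*$ such that, for all $y_p,\dots,y_q\in B$ satisfying $y_{n+1}=y_n+\eta_nF(y_n)$ with arbitrary $\eta_n>0$,
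\begin{equation}\label{key}
\sum_{p\le n<q}\ell_n\le C\sum_{\substack{p\le n<q\\ n\in G_\eps}}\ell_n+\frac12\|y_p-y^*\|+C\|F(y_q)\|.
\end{equation}
\end{proposition}

\begin{proof}
With sums over $p\le n<q$, put $L=\sum\ell_n$ and
\[
H_j=\sum\eta_n\|h_j(y_n)\|,\qquad X=L+\|y_p-y^*\|,\qquad Y=\sum\eta_n\rho(y_n)+\|F(y_q)\|.
\]
We claim that for all $j\le J$ and $\sigma>0$ there are a ball centered at $y^*$ and a constant $C_{j,\sigma}$ such that every polygon in this ball satisfies
\begin{equation}\label{ind}
H_j\le\sigma X+C_{j,\sigma}Y.
\end{equation}
For $j=0$, (O1) gives $H_0\le KY$. For the induction step, apply Lemma~\ref{LK} to $a_n=h_j(y_n)$ and $b_n=h_{j+1}(y_n)$. The map $h_{j+1}$ is $K$-Lipschitz and vanishes at $y^*$ by (O1), so $\|b_p\|+\sum\|b_{n+1}-b_n\|\le KX$. Also $\|a_q\|\le KY$ by (O1), and $\sum\|e_n\|\le\delta L$ in the ball given by (O2). Therefore
\[
H_{j+1}\le\frac2\tau H_j+(5K\tau+\delta)X+KY.
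\]
Choose $\tau=\sigma/(15K)$ and $\delta=\sigma/3$, and use \eqref{ind} for $j$ with $\sigma\tau/6$ in place of $\sigma$. This proves the claim.

By (O1), $L\le K(Y+\sum_jH_j)$. Taking $\sigma=1/(4K(J+1))$ in \eqref{ind}, we get $L\le X/4+C'Y$ in some ball $B$. Separating the indices in $G_\eps$ from the others gives
\[
Y\le\eps L+K\sum_{n\in G_\eps}\ell_n+\|F(y_q)\|.
\]
With $\eps=1/(4C')$, the multiples of $L$ on the right add up to $L/2$, and \eqref{key} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose first that the run converges to some $y^*\notin\E$. Then $y^*\in\Z$ by Theorem~\ref{limit}. For large $n$, $F(y^*)^T(y_{n+1}-y_n)\ge\eta_n\|F(y^*)\|^2/2$. So $\sum\eta_n$ and $\sum\ell_n$ are finite, and we are done.

In all other cases $\A\subset\E$, by Theorem~\ref{limit} and (H1). As the run is bounded, $F(y_n)\to0$. Fix $y^*\in\A$. The numbers $W_n=V(y_n)-V(y^*)$ are positive and decrease to $0$.

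\emph{Step 1: the observed steps.} Let $\eps>0$ be arbitrary. If $n\in G_\eps$ and $y_n\in\mathcal U_\eps$, then (H2), \eqref{test} and concavity give, as in \cite{AMA},
\[
\lambda\ell_n\le\phi_\eps'(W_n)(W_n-W_{n+1})\le\phi_\eps(W_n)-\phi_\eps(W_{n+1}).
\]
The right-hand side is non-negative for the other large indices too. Hence, for large $p$,
\begin{equation}\label{good}
\sum_{n\ge p,\ n\in G_\eps,\ y_n\in\mathcal U_\eps}\ell_n\le\frac1\lambda\phi_\eps(W_p).
\end{equation}

\emph{Step 2: capture.} Take $\eps$, $C$ and $B=B(y^*,r)$ from Proposition~\ref{poly}, and reduce $r$ so that $B\subset\mathcal U_\eps$. Suppose that the run leaves $B$ infinitely often. Take a subsequence $y_{p_k}\to y^*$ in $B$, and let $q_k\ge p_k$ be the first index with $y_{q_k+1}\notin B$. By \eqref{key} and \eqref{good},
\[
\|y_{q_k}-y_{p_k}\|\le\frac C\lambda\phi_\eps(W_{p_k})+\frac12\|y_{p_k}-y^*\|+C\|F(y_{q_k})\|\longrightarrow0.
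\]
So $y_{q_k}\to y^*$ and $\liminf\ell_{q_k}\ge r$. For LCR this is impossible, because $\ell_n\le\eta_{init}\|F(y_n)\|\to0$.

For LCM, apply \eqref{good} with any $\eps'>0$. It shows that $q_k\notin G_{\eps'}$ for large $k$. Thus $\rho(y_{q_k})/\|F(y_{q_k})\|\to0$. Along a subsequence, $y_{q_k+1}$ then tends to $y^*+sd$, where $s\ge r$ and $d$ is blind. This point belongs to $\A\subset\E\cap\{V=V(y^*)\}$, contrary to (H3).

\emph{Step 3: length.} The run eventually stays in $B$. Letting $q\to\infty$ in \eqref{key} gives, for large $p$,
\[
L_p\le\frac C\lambda\phi_\eps(W_p)+\frac12\|y_p-y^*\|<\infty.
\]
So the run converges, necessarily to $y^*$. Then $\|y_p-y^*\|\le L_p$, and \eqref{tail} follows.

\emph{Step 4: rates.} By \eqref{lower} and \eqref{tail}, there are $c>0$ and $n_0$ with $\|F(y_n)\|\ge cL_n^\kappa$ for $n\ge n_0$. Hence
\[
c\eta_n\le(L_n-L_{n+1})L_n^{-\kappa}\le\int_{L_{n+1}}^{L_n}s^{-\kappa}\,ds .
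\]
Summing, $c(t_n-t_{n_0})\le\int_{L_n}^{L_{n_0}}s^{-\kappa}ds$, which gives the three cases.
\end{proof}

\subsection{Rates in the number of iterations}

The time $t_n$ is only known after the computation. In the setting of \cite{BPT}, the memory of LCM yields rates in $n$ whose exponents do not depend on $\alpha_2$. Since (H2) persists when $\beta$ is decreased, we may assume $\beta\le1/2$.

\begin{corollary}[LCM Estimation]
Let a run of LCM converge to $y^*\in\E$ under all the hypotheses of Theorem~\ref{main}, including \eqref{lower}, with $\rho=\|F\|$, $\beta\le1/2$ and $\nabla V$ locally Lipschitz. Then
\[
\|y_n-y^*\|=O\Big(\big(\tfrac{\log n}{n}\big)^{\frac\beta{1-2\beta}}\Big)\ \text{ if }\beta<\tfrac12,
\qquad
\|y_n-y^*\|=O\big(e^{-c\sqrt n}\big)\ \text{ if }\beta=\tfrac12.
\]
\end{corollary}

\begin{proof}
Here $c,C$ are positive constants independent of $k$ and $n$. Let $\nu=(1-\beta)/\beta\ge1$, and fix $n_0$ large, so that in particular $L_k\le1/2$ and $\|F(y_k)\|\le1$ for $k\ge n_0$. We have $-\dot V(y_k)\ge cW_k^{1-\beta}\|F(y_k)\|$. By the descent lemma, every trial step of length at most $cW_k^{1-\beta}$ is therefore accepted. Call $k$ a \emph{rejection index} if the first trial fails. At such an index the step $f_1\eta_k$ was rejected, so $\ell_k\ge cL_k^\nu$ by \eqref{tail}. As in Step 4, the number of rejection indices in $[n_0,n[$ is at most $C\int_{L_n}^1s^{-\nu}ds$.

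For $n_0\le k<n$ we have $\eta_k=\ell_k/\|F(y_k)\|\le CL_n^{-\kappa}$. If $k$ is $n_0$ or a rejection index, we also have $\eta_k\ge\ell_k\ge cL_n^\nu$. At the other indices the step is multiplied by $f_2$, so at most $C\log(1/L_n)$ of them are consecutive. Consequently
\[
n-n_0\le C\log(1/L_n)\int_{L_n}^1s^{-\nu}\,ds.
\]
For $\nu=1$ this is the claim. For $\nu>1$, either $L_n\le n^{-1/(\nu-1)}$, or $\log(1/L_n)\le C\log n$ and then $L_n^{\nu-1}\le C(\log n)/n$. Finally, $1/(\nu-1)=\beta/(1-2\beta)$.
\end{proof}

This is false for LCR. For $F(y)=-y^3$ and $V=y^2$ we have $\beta=1/2$, but LCR started near $0$ decays like $n^{-1/2}$.

\subsection{Applications}

Here are two ways to check Definition~\ref{obs}. The first is the Hautus test \cite{Hau}, which also characterizes linear hypocoercivity in finite dimension (see \cite{AAMN}). The second is an \textbf{angle condition in time average}, stated with the local flow $\Phi_t$ of the ODE. Recall that $V$ is KL at $y^*$ if, for some desingularizing function $\phi$, $\phi'(V-V(y^*))\|\nabla V\|\ge1$ at the points near $y^*$ where $V>V(y^*)$. Analytic functions and $\mathcal C^1$ definable functions are KL \cite{Kur}.

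\begin{proposition}[Two Criteria]\label{crit}
Let $F$ be $\mathcal C^1$ near $y^*\in\E$, and let $A=DF(y^*)$.
\begin{enumerate}[label=(\roman*)]
\item If the kernel of a matrix $\Pi$ contains no complex eigenvector of $A$, then $\rho=\|\Pi F\|$ observes $F$ at $y^*$.
\item Suppose that, near $y^*$, $\dot V$ is $\mathcal C^2$, $\|\nabla V\|\le K\|F\|$, and
\begin{equation}\label{avg}
V(y)-V(\Phi_T(y))\ge c\|F(y)\|^2
\end{equation}
for some $T,c>0$. Then $\rho=(-\dot V)^{1/2}$ observes $F$ at $y^*$. If $V$ is also KL at $y^*$, then (H2) holds at $y^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $h_j=\Pi A^jF$ for $0\le j<m$. The subspace $\bigcap_{j<m}\ker\Pi A^j$ is $A$-invariant and lies in $\ker\Pi$, so it is trivial. This gives (O1). Property (O2) follows from $F(z)-F(y)=A(z-y)+o(\|z-y\|)$ as $y,z\to y^*$.

(ii) Let $D=-\dot V=\rho^2$ and $Q=\nabla^2D(y^*)$. Take $h_0=\nabla D$ and $h_j=QA^{j-1}F$ for $1\le j\le m$. Then (O2) holds as in (i). We have $\rho^2\le K\|F\|^2$, and $\|h_0\|\le C\rho$ by \eqref{gl}. It remains to bound $\|F\|$ by a multiple of $S=\rho+\sum_j\|h_j\|$.

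Let $\xi(t)=\Phi_t(y)-y$. By Gronwall's lemma, as $y\to y^*$ and uniformly for $t\in[0,T]$,
\[
\xi(t)=\int_0^te^{sA}F(y)\,ds+o(\|F(y)\|).
\]
The Cayley--Hamilton theorem gives $\|Q\xi\|\le CS(y)+o(\|F(y)\|)$. By Taylor's formula,
\begin{align*}
D(\Phi_t(y))&=D(y)+\nabla D(y)^T\xi+\tfrac12\xi^TQ\xi+o(\|F(y)\|^2)\\
&\le CS(y)\|F(y)\|+o(\|F(y)\|^2).
\end{align*}
Integrating over $[0,T]$ and using \eqref{avg} gives $\|F\|\le C'S$ near $y^*$. Finally, where $\rho\ge\eps\|F\|$ we have $-\dot V\ge\eps^2K^{-1}\|\nabla V\|\|F\|$, so (H2) holds with $\phi_\eps=K\eps^{-2}\phi$.
\end{proof}

\begin{remark}
In (ii), $\mathcal C^2$ cannot be replaced by $\mathcal C^{1,1}$. In Example~\ref{cycle}, take $g\equiv1$ and replace $V$ by $\sqrt V$. The new $\dot V$ is $2$-homogeneous and smooth away from $0$, hence $\mathcal C^{1,1}$. It vanishes exactly on the coordinate axes, so \eqref{avg} holds by homogeneity. Yet steps $\eta=1$ go forever around arbitrarily small squares with $\rho=0$ at the vertices, which violates \eqref{key}.
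\end{remark}

\begin{example}[Momentum with full or partial damping]\label{chain}
Let $\theta=(\theta^1,\dots,\theta^P)\in(\Rb^N)^P$ and
\[
\R(\theta)=\sum_{i=1}^P\R_i(\theta^i)+\frac12\sum_{i=1}^{P-1}\|\theta^{i+1}-\theta^i\|^2,
\]
where the $\R_i\ge0$ are $\mathcal C^2$. Assume that $\R$ satisfies the {\L}ojasiewicz inequality at its critical points, as it does when the $\R_i$ are analytic. We \textbf{damp only the first block}:
\[
F(v,\theta)=(-\Gamma v-\nabla\R(\theta),v),\qquad\Gamma v=(v^1,0,\dots,0),\qquad V=\R+\tfrac12\|v\|^2.
\]
Then $\dot V=-\|v^1\|^2$, and $P=1$ is Momentum. We check the hypotheses with $\rho=\|v^1\|$.

(H1). Let $M\subset\{v^1=0\}$ be chord-invariant. We show by induction on $i$ that, on $M$, $\theta^i$ is a Lipschitz function of $\theta^1$, $v^i=0$ and $\partial_{\theta^i}\R=0$. If the first property holds, the $\theta^i$-component of any chord of $M$ is bounded by a fixed multiple of its $\theta^1$-component. This bound passes to $F$, so $\|v^i\|\le C\|v^1\|=0$. Then the $v^i$-component of every chord vanishes, hence so does that of $F$, and $\partial_{\theta^i}\R=0$. For $i<P$, this last equation expresses $\theta^{i+1}$ as a $\mathcal C^1$ function of $\theta^1,\dots,\theta^i$, which continues the induction. Thus $M\subset\E$.

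(H2). We have $\rho=\|\Pi F\|$ with $\Pi(a,b)=b^1$. Suppose $A(a,b)=\mu(a,b)$ and $b^1=0$. Then $a=\mu b$, so $\Gamma a=0$ and $\nabla^2\R(\theta^*)b=-\mu^2b$. The Hessian is block tridiagonal with off-diagonal blocks $-I$. So $b^2,\dots,b^P$ vanish in turn, $a=0$, and Proposition~\ref{crit}(i) applies. Let $\alpha\le1/2$ be a {\L}ojasiewicz coefficient of $\R$ at $\theta^*$. Near $y^*=(0,\theta^*)$,
\[
|V-V(y^*)|^{1-\alpha}\le|\R-\R(\theta^*)|^{1-\alpha}+\|v\|^{2-2\alpha}\le C\|F\|.
\]
Since $-\dot V=\rho^2$, we get (H2) and \eqref{lower} with $\beta=\alpha_2=\alpha$.

(H3). The equations $\partial_{\theta^i}\R=0$ show that an equilibrium is determined by $\theta^1$, and the $\theta^1$-component of a blind direction is zero.

Therefore \textbf{every bounded run of LCR or LCM has finite length and converges, for any hyperparameters}. If $\sum\eta_n=\infty$, the limit is $(0,\theta^*)$ with $\nabla\R(\theta^*)=0$. The error is then $O(t_n^{-\alpha/(1-2\alpha)})$ for $\alpha<1/2$ and $O(e^{-ct_n})$ for $\alpha=1/2$.
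\end{example}

\begin{remark}\label{jam}
The case $y^*\notin\E$ does occur, so the conclusion $y^*\in\Z$ cannot be strengthened. For Momentum with $\R(\theta)=\theta^2/2$ on $\Rb$, the test \eqref{test} forces $\eta\le2v^2/(v+\theta)^2$. If $\theta>v>0$, the next velocity is at least $v(\theta-v)/(\theta+v)>0$. From such a point, $v_n$ decreases and stays positive, while $\theta_n$ moves away from the only critical point. The modified scheme of \cite{BPT2} does not have this defect.
\end{remark}

\section{Conclusion}

For LCR and LCM, the angle condition is needed only where an observable output is not small, because these steps control the length of the whole Euler polygon, whatever the step sizes. The memory of LCM does not affect the location of the limit points and gives rates in the number of iterations, but it can destabilize flat local minima.

Two questions are left open:
\begin{itemize}
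\item Is the stalling of Remark~\ref{jam} exceptional for Momentum in dimension $N\ge2$?
\item Does Proposition~\ref{poly} extend to semi-implicit schemes such as that of \cite{BPT2}?
\end{itemize}

\appendix
\section{Proof of the instability statement}\label{a:unstable}

We prove Theorem~\ref{stab}(ii). Let $e_k=\eta_{init}f_2^k$, and choose $\mu>0$ different from all the $1/e_k$. Set
\[
p(x)=\frac\mu6x^2(x-1)(x-3),\qquad\R(x,u)=p(x)-\min p+\frac\sigma4u^4,
\]
where $\sigma>0$ is chosen below. As $p''(0)=\mu$, the origin is a strict local minimum with coefficient $1/4$. Also $p(2)=-2\mu/3$. For each large $n$ we build a starting point from which the trial steps $e_0,\dots,e_n$ are all accepted and $x_{n+1}=2$. These starting points will tend to the origin.

\emph{The stiff coordinate.} Write $p'(x)=xq(x)$, so that $q(0)=\mu$. The numbers $1/e_k$ accumulate only at $0$. So there are $s,\delta>0$ such that, for $|x|\le s$ and all $k$,
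\[
|1-e_kq(x)|\ge\delta e_k,\qquad0\le p(x)\le\mu x^2,\qquad|q(x)|\le2\mu.
\]
By the intermediate value theorem, every $x'$ with $|x'|\le\delta e_ks$ equals $x-e_kp'(x)$ for some $x$ with $|x|\le|x'|/(\delta e_k)$. Going backwards from $x_{n+1}=2$, we obtain $x_n,\dots,x_0$ with $x_{k+1}=x_k-e_kp'(x_k)$ and
\[
|x_k|\le\frac{|x_{k+1}|}{\delta e_k}\le2\prod_{j=k}^n\frac1{\delta e_j}\le\frac{Me_k}{e_n^2},\qquad M=\frac2\delta\prod_{j\ge0}\max\Big(1,\frac{f_2}{\delta e_j}\Big)<\infty.
\]
The construction is valid once $M/e_n\le s$.

\emph{The flat coordinate.} Let $a=\min\big(\frac{1-\lambda}3,\frac{f_2-1}{2f_2}\big)$, $u_0=(a/(\sigma e_n))^{1/2}$ and $u_{k+1}=u_k(1-e_k\sigma u_k^2)$. Since $\sum_{k\le n}e_k\sigma u_0^2\le1/2$, we have $u_0/2\le u_k\le u_0$ for $k\le n+1$. The inequality $(1-t)^4\le1-4t+6t^2$, with $t=e_k\sigma u_k^2\le a$, gives for $k\le n$
\[
\frac\sigma4(u_{k+1}^4-u_k^4)\le-\frac{1+\lambda}2\,e_k\sigma^2u_k^6.
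\]

\emph{Acceptance.} It follows that the step $e_k$ satisfies \eqref{test} as soon as
\begin{equation}\label{acc}
p(x_{k+1})+\lambda e_kp'(x_k)^2\le\frac{(1-\lambda)a^3}{128\,\sigma}\,\frac{e_k}{e_n^3}.
\end{equation}
For $k<n$, the left-hand side is at most
\[
\Big(\mu+\frac{4\mu^2}{\delta^2\eta_{init}}\Big)x_{k+1}^2\le\Big(\mu+\frac{4\mu^2}{\delta^2\eta_{init}}\Big)M^2f_2\,\frac{e_k}{e_n^3}.
\]
So \eqref{acc} holds if $\sigma$ is small, independently of $k$ and $n$. For $k=n$, the left-hand side is at most $-2\mu/3+4\mu^2M^2/e_n$, which is negative for large $n$. Thus LCM started at $(x_0,u_0)$ reaches $x=2$, and $(x_0,u_0)\to(0,0)$ as $n\to\infty$. \qed

\end{document}
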